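# A Short Proof of the Decision Boundary Rank Theorem

Claude

*Autonomous unpublished manuscript*

**< Abstract >**

Lee and Landgrebe's rank theorem says that the rank of the decision boundary feature matrix is the least number of linear features that preserve a classifier's decisions, and that the eigenvectors with non-zero eigenvalues supply those features. In this paper the theorem is derived from a single quadratic minimization over the decision boundary. The proof assumes a continuously differentiable boundary and a weighting density that is positive and integrable on it. It gives sufficiency, minimality and uniqueness of the feature subspace together. If every boundary point borders at least two classes, the same minimization also handles piecewise smooth boundaries, and a separate covering argument handles boundaries that have a normal only almost everywhere. For several classes, minimality holds under these assumptions when the matrix is formed from the boundaries between adjacent decision regions. It can fail when entire pairwise boundaries are used.

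## I. INTRODUCTION

A linear feature extractor projects each observation onto a subspace. For classification, one wants the smallest subspace for which the projection changes no decision. Lee and Landgrebe [1, Theorems 2 and 3] identified this subspace as the range of a matrix built from the normals to the decision boundary.

The difficulty in their theorem is to pass from local to global information. A direction orthogonal to all the normals is tangent to the boundary, and one must show that a displacement of any length in that direction preserves the decision.

In this paper, we make that passage by minimizing one quadratic function over the boundary. Lagrange's rule places the minimizer in the feature subspace, and one inequality finishes the argument. The complete proof for a smooth boundary with a positive, integrable weight occupies Section IV. Section V and the Appendix treat ties, accuracy, non-smooth boundaries and several classes, and Section IV does not depend on them.

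## II. BACKGROUND AND PREVIOUS WORKS

The proof in [1] proceeds through a redundancy testing theorem, two lemmas, an orthonormal completion of the eigenvectors, and a count of redundant and informative features. Two of its steps are incomplete. First, it argues that a segment which crosses the boundary contradicts tangency. A segment can cross a surface tangentially, however (Example 1), so boundary points off the segment must be examined. Second, minimality rests on a lemma and a dimension count that are stated without proof.

Cook and Yin [2] studied subspaces that preserve the Bayes decision within the theory of sufficient dimension reduction. Zhang and Liu [3] placed the method of [1] in that theory and combined it with support vector machines.

Constantine, Eftekhari, Hokanson and Ward [4, Theorem 1] showed that a smooth function is constant along exactly the null vectors of its averaged gradient outer product. Our identity (4) is the same standard computation. In their setting the directional derivative vanishes throughout the domain and can be integrated along lines. Here it is known to vanish only on the boundary.

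The missing geometric fact, that a closed hypersurface everywhere tangent to a fixed direction is a cylinder, is classical. It can be proved by writing the surface locally as a graph, integrating along the direction, and continuing from patch to patch. It can also be obtained from the divergence theorem, or from the flow invariance theorems of Bony [5] and Brezis [6]. Bony's argument is the closest to ours. It finds a normal at a nearest point of the set, and then integrates a differential inequality for the distance to the set along a trajectory.

We borrow from Bony the idea of finding a normal at a minimizer, and combine it with a quadratic penalty in the manner of Courant [7]. The way a norm penalty forces a minimizer into a subspace is familiar from representer theorems [8]. Our contribution is the resulting proof, which needs no local coordinates, integration along trajectories, continuation argument or choice of basis.

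## III. DEFINITIONS

### A. Decision Regions and Decision Boundary

Let $R_1,\dots,R_m$ be disjoint open subsets of the Euclidean space $E^N$, where $R_i$ is the region assigned to class $\omega_i$.

**Definition 1.** The **decision boundary** $S$ is the closed set of points lying in no $R_i$. The **decision** is $d(X)=i$ for $X\in R_i$, and $d(X)=0$, a tie, for $X\in S$.

The two-class rule of [1] is the case

$$R_1=\{h<t\},\qquad R_2=\{h>t\},\qquad S=\{h=t\},$$

where $t$ is a threshold and $h$ is a continuous discriminant, such as the negative log-likelihood ratio. Because the regions are open and disjoint, $d$ is constant on every connected set that misses $S$.

### B. Intrinsic Discriminant Dimension

Throughout, $\Pi$ denotes the orthogonal projection onto a subspace $W$.

**Definition 2.** The subspace $W$ is **sufficient** if

$$d(\Pi X)=d(X)\quad\text{for all } X. \tag{1}$$

The **intrinsic discriminant dimension** is the least dimension of a sufficient subspace.

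In other words, $d$ must be constant on every flat $X+W^\perp$. For $X\notin S$, condition (1) is the inequality $(h(X)-t)(h(\Pi X)-t)>0$ used in [1]. On $S$ that inequality cannot hold, and (1) asks that a tie remain a tie. Section V-A considers ignoring ties instead.

### C. Decision Boundary Feature Matrix

**Definition 3** [1]. Let $\mathbf N(Y)$ be a unit normal to $S$ at $Y$, of either sign, and let $p$ be a probability density on $E^N$. The **decision boundary feature matrix** is

$$\Sigma=\frac1K\int_S \mathbf N(Y)\mathbf N(Y)^T p(Y)\,dA(Y),\qquad K=\int_S p\,dA,$$

where $dA$ is surface area, that is, $(N-1)$-dimensional Hausdorff measure.

We use the following two assumptions.

- **(A)** $S$ is a $C^1$ hypersurface. This holds, for instance, if $h$ is $C^1$ and $\nabla h\ne0$ on $S$.
- **(B)** $p>0$ on $S$, and $0<K<\infty$.

These spell out the setting of [1], which presumes a tangent hyperplane at every boundary point and takes every individual normal to be represented in $\Sigma$. Positivity cannot simply be omitted (Example 2). Assumption (A) is relaxed in Section V-B and the Appendix.

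## IV. PROOF OF THE RANK THEOREM

### A. Sufficiency Testing Theorem

We need Lagrange's rule: if a differentiable function attains its minimum over a $C^1$ hypersurface at $Y$, then its gradient at $Y$ is a multiple of $\mathbf N(Y)$.

**Theorem 1.** Under (A), a subspace $W$ is sufficient if and only if it contains every normal to $S$.

***Proof.*** Suppose $W$ is sufficient. If $Y\in S$ and $V\perp W$, then $d(Y+sV)=d(Y)=0$ for all real $s$. This line therefore lies in $S$, so $V\perp\mathbf N(Y)$. Hence $\mathbf N(Y)\in W$.

Conversely, suppose $W$ contains every normal, and let $F$ be a translate of $W^\perp$. If $F$ misses $S$, then $d$ is constant on $F$. If $F$ contains a point $Z\in S$, we show that every $X\in F$ lies in $S$, so that $d$ is again constant on $F$.

Take $X$ as the origin, so that $\Pi Z=0$. For $\varepsilon>0$, choose $Y\in S$ minimizing

$$f(Y)=|\Pi Y|^2+\varepsilon|Y|^2. \tag{2}$$

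A minimizer exists because $S$ is closed and non-empty and $f$ tends to infinity with $|Y|$. By Lagrange's rule, $\Pi Y+\varepsilon Y$ is a multiple of $\mathbf N(Y)$, so it lies in $W$. Since $\Pi Y\in W$, it follows that $Y\in W$. Therefore

$$|Y|^2=|\Pi Y|^2\le f(Y)\le f(Z)=\varepsilon|Z|^2. \tag{3}$$

As $\varepsilon$ is arbitrary, $S$ has points arbitrarily near the origin $X$. Since $S$ is closed, $X\in S$. ∎

Geometrically, the level sets of (2) are ellipsoids centered at $X$ and elongated along $F$. As such an ellipsoid grows, it can first touch $S$ only on its equator. The contact happens by the time the ellipsoid reaches $Z$, when its equator is still very close to $X$.

### B. Rank and Feature Vectors

The next statement contains Theorems 2 and 3 of [1].

**Theorem 2.** Under (A) and (B), a subspace is sufficient if and only if it contains the range of $\Sigma$. Consequently, the intrinsic discriminant dimension equals $\operatorname{rank}\Sigma$, and the eigenvectors of $\Sigma$ with non-zero eigenvalues span the unique smallest sufficient subspace.

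***Proof.*** For every vector $V$,

$$V^T\Sigma V=\frac1K\int_S\big(V^T\mathbf N(Y)\big)^2p(Y)\,dA(Y). \tag{4}$$

The squared factor is continuous on $S$ and $p>0$, so (4) vanishes exactly when $V$ is orthogonal to every normal. Since $\Sigma$ is symmetric and positive semidefinite, these vectors form its null space. Its range is therefore the span of the normals, and Theorem 1 gives the first assertion. The rest follows because the range of a symmetric matrix is spanned by its eigenvectors with non-zero eigenvalues. ∎

## V. EXTENSIONS

### A. Ties and Classification Accuracy

**Definition 4.** The boundary is **two-sided** if each of its points lies in the closures of at least two regions.

For two classes, this is automatic when $\nabla h\neq0$ on $S$.

**Lemma 1.** If $S$ is two-sided and the sets $\Pi R_i$ are pairwise disjoint, then $W$ is sufficient.

***Proof.*** Otherwise $d$ is non-constant on some translate of $W^\perp$. That translate contains a point of some $R_i$ and, being connected, a point $Z\in S$. Thus $\Pi Z$ lies in $\Pi R_i$, which is open in $W$. But $Z$ is a limit of points of some $R_j$ with $j\ne i$, so $\Pi R_j$ meets $\Pi R_i$, a contradiction. ∎

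For a two-sided boundary, two other natural definitions therefore give the same sufficient subspaces.

*Ignoring ties.* If (1) is required only for $X\notin S$, then $\Pi R_i\subseteq R_i$, and Lemma 1 gives (1) everywhere.

*Preserving accuracy.* Let $d$ be the two-class Bayes rule. A sufficient subspace retains the Bayes accuracy, since the breaking of ties does not affect it. Conversely, suppose a measurable classifier $g(\Pi X)$ attains that accuracy. Then $g(\Pi X)=i$ for almost every $X\in R_i$. Since $R_i$ is open, Fubini's theorem gives $g=i$ almost everywhere on $\Pi R_i$. The open sets $\Pi R_1$ and $\Pi R_2$ are thus disjoint, and $W$ is sufficient.

### B. Boundaries with Corners

**Theorem 3.** Assume (B), and let $S$ be two-sided. Suppose that $S\setminus C$ is a $C^1$ hypersurface for some closed set $C\subset S$ of zero area. Then the conclusions of Theorem 2 hold.

***Proof.*** By (4), the range of $\Sigma$ is the span of the normals on $S\setminus C$. A sufficient subspace contains these normals, by the first paragraph of the proof of Theorem 1.

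For the converse, it is enough to show that $d$ is constant on all lines parallel to each unit null vector $V$ of $\Sigma$. That is, we must show that $W=V^\perp$ is sufficient.

First consider such a line $F$ that misses $C$. If $F$ misses $S$, then $d$ is constant on it. Otherwise, choose $Z\in F\cap S$, place the origin at any point of $F$, and minimize (2) over $S$. The inequality $f(Y)\le f(Z)$ gives

$$|Y|\le|Z|,\qquad |\Pi Y|\le\sqrt\varepsilon\,|Z|.$$

Hence $Y$ lies within $\sqrt\varepsilon\,|Z|$ of the compact segment $[-Z,Z]\subset F$, which has positive distance from $C$. For small $\varepsilon$ we have $Y\notin C$, so Lagrange's rule and (3) apply as before. Thus $F\subseteq S$, and $d$ is again constant on $F$.

It follows that $\Pi R_i\cap\Pi R_j\subseteq\Pi C$ for $i\ne j$. The left side is open in $W$. The right side has zero $(N-1)$-dimensional volume, because projection does not increase area. The left side is therefore empty, and Lemma 1 applies. ∎

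The geometric hypotheses hold for every two-class Gaussian rule with both regions non-empty. Take $C=\{Y\in S:\nabla h(Y)=0\}$. Expanded about a point of $C$, the function $h-t$ is a quadratic form taking both signs. Hence $S$ is two-sided there, and $C$ is a flat of dimension at most $N-2$.

### C. Multiclass Problem

Theorems 1–3 allow any number of classes. In [1], however, the multiclass matrix is defined as a sum of pairwise matrices,

$$\Sigma_{\rm tot}=\sum_{i\ne j}P(\omega_i)P(\omega_j)\,\Sigma^{ij}.$$

We take the priors to be positive. Each term is positive semidefinite, so the null space of $\Sigma_{\rm tot}$ is the intersection of the null spaces of the terms. There are two ways to interpret $\Sigma^{ij}$.

*Boundaries between adjacent regions.* Let $\Sigma^{ij}$ be integrated over $\overline{R_i}\cap\overline{R_j}$, omitting pairs for which this set has zero area. Under the hypotheses of Theorem 3, the sets $\overline{R_i}\cap\overline{R_j}$ have union $S$. By (4), $\Sigma_{\rm tot}$ and $\Sigma$ have the same null space. All conclusions of Theorem 2 therefore hold for $\Sigma_{\rm tot}$.

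*Entire pairwise boundaries.* Let $\Sigma^{ij}$ be the matrix of the separate two-class problem, assumed to satisfy the hypotheses of Theorem 2 or 3. The range of $\Sigma_{\rm tot}$ is the sum of the pairwise ranges, so it is the smallest subspace preserving every pairwise comparison. It preserves the overall Bayes decision, but a smaller subspace may also do so (Example 3).

## VI. EXAMPLES

All examples are in the plane, with $X=(x_1,x_2)$.

**Example 1.** Let $h-t=x_2-x_1^3$. The $x_1$-axis passes from one class to the other, yet it is tangent to $S$ at the only point where it meets $S$. This is why the minimization (2) ranges over boundary points off the line as well.

**Example 2.** Let $h-t=x_2-\max(x_1,0)^2$, and let $p$ vanish for $x_1\ge0$, with $0<K<\infty$. Then $\Sigma$ has rank one, while Theorem 1 shows that two features are needed. Thus positivity cannot be omitted from (B).

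Next let $h-t=x_1\big((x_1-1)^2+x_2^2\big)$, with $p$ Gaussian. Here $S$ is the $x_2$-axis together with the point $(1,0)$, and the range of $\Sigma$ is the $x_1$-axis. Projection onto that axis turns the observation $(1,1)$ into a tie. Thus two-sidedness cannot be omitted from Theorem 3.

**Example 3.** Consider three Gaussian classes with the following parameters.

| Class | Mean | Covariance | Prior |
|---|---|---|---|
| $\omega_1$ | $(-1,0)$ | $I$ | $3/7$ |
| $\omega_2$ | $(1,0)$ | $I$ | $3/7$ |
| $\omega_3$ | $(-1,0)$ | $I/2$ | $1/7$ |

The posterior probability of $\omega_3$ is everywhere at most $2/3$ of that of $\omega_1$. The Bayes decision therefore depends only on the sign of $x_1$, and the intrinsic discriminant dimension is one. However, the entire boundary between $\omega_2$ and $\omega_3$ is the circle

$$(x_1+3)^2+x_2^2=8-2\ln(3/2).$$

With entire pairwise boundaries, $\Sigma_{\rm tot}$ has rank two. The multiclass minimality claim of [1] is false under that interpretation.

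## VII. CONCLUSION

For a $C^1$ decision boundary with a positive, integrable weight, the rank theorem follows from the minimization (2) and the identity (4). The former shows that a subspace containing the normals preserves all decisions, and the latter identifies the span of the normals with the range of the feature matrix. Minimality follows because a line contained in the boundary is orthogonal to the normals along it. For two-sided boundaries, the same minimization accommodates corners and junctions of several classes.

## APPENDIX: NORMALS DEFINED ALMOST EVERYWHERE

For completeness, we show that continuity of the normal can be dropped for two-sided boundaries. This requires a different argument, a covering estimate of the kind used for Sard's theorem [9].

**Theorem 4.** Assume (B), and let $S$ be two-sided. Suppose there is a measurable field of unit vectors $\mathbf N$ such that, at almost every $Y\in S$ with respect to area,

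$$\mathbf N(Y)^T(Z-Y)=o(|Z-Y|)\quad\text{as } Z\to Y \text{ in } S. \tag{5}$$

Then the conclusions of Theorem 2 hold.

***Proof.*** By (4), $\Sigma V=0$ exactly when $V\perp\mathbf N$ almost everywhere. If $W$ is sufficient and $V\perp W$, then $S$ is a union of lines parallel to $V$, and (5) gives $\Sigma V=0$. Hence $W$ contains the range of $\Sigma$.

Conversely, let $V$ be a unit null vector, which forces $N\ge2$, and put $W=V^\perp$. For $i\ne j$, the open set $\Pi R_i\cap\Pi R_j$ lies in $\Pi S$. By Lemma 1, it is enough to show that $\Pi S$ has zero volume in $W$.

The sets $S\cap\{p>1/k\}$, $k=1,2,\dots$, cover $S$ and have area at most $kK$. Sets of zero area project to sets of zero volume. So it suffices to treat a set $G\subseteq S$ of finite area on which (5) holds and $\mathbf N\in W$.

Fix $\varepsilon>0$. Let $G_n$ consist of those $Y\in G$ for which

$$|\mathbf N(Y)^T(Z-Y)|\le\varepsilon|Z-Y|\quad\text{whenever } Z\in S,\ |Z-Y|\le1/n.$$

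These sets increase to $G$. By the definition of Hausdorff measure, $G_n$ is covered by countably many non-empty subsets $U_l\subseteq G_n$ of diameters $r_l\le1/n$, with $\sum_l r_l^{N-1}\le B$. Here $B<\infty$ depends only on $G$.

Choose $Y\in U_l$. Since $\mathbf N(Y)\in W$, the set $\Pi U_l$ lies in a box with one side $2\varepsilon r_l$, along $\mathbf N(Y)$, and $N-2$ sides $2r_l$. The outer volume of $\Pi G_n$ is therefore at most $2^{N-1}\varepsilon B$. Lebesgue outer measure is continuous along increasing sequences of sets, so the same bound holds for $\Pi G$. Letting $\varepsilon\to0$ completes the proof. ∎
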